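\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\size}{\mathrm{size}}

\begin{document}

\title{Cubic, Linear or None: The Worst-Case Speedup from Partitioning a Reversible Markov Chain of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to run Markov chain Monte Carlo on $n$ cores is to split the state space into $n$ cells and confine one chain to each. Basse, Pillai and Smith showed that on a cycle this divides the variance by order $n^3$, whereas $n$ independent chains divide it by $n$. We determine how much of this gain can be guaranteed. We consider finite reversible chains that move along the edges of a fixed infinite connected graph of bounded degree. Cell weights are taken as known, and efficiency is measured by the asymptotic variance for the worst function of unit $L^2$ norm. The speedup that the best partition is guaranteed to achieve is of order $n^3$ if the graph has finitely many branch points, of order $n$ if it has infinitely many but excludes a minor, and exactly $1$ otherwise. For nearest-neighbour Metropolis chains on $\Z^d$, these are the cases $d=1$, $d=2$ and $d\ge3$. In the last case, for each $n$ we construct a target and one bounded function for which every partition into at most $n$ cells is almost $n$ times worse than independent chains.
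\end{abstract}

\tableofcontents

\section{INTRODUCTION}

A user of Markov chain Monte Carlo (MCMC) with $n$ cores can divide the variance of an estimate by $n$ simply by averaging independent chains. Any other parallel scheme must be measured against this naive one. \citet{BPS16} study the scheme that partitions the state space, runs one restricted chain in each cell, and combines the results using the probabilities of the cells. They find very large gains for multimodal targets. More surprisingly, they find that the variance falls by a factor of order $n^3$ for the flat target on a cycle. It is then natural to ask whether a well-chosen partition always beats the naive scheme, or at least keeps up with it.

Related work falls into three groups: (i) \textit{sampling schemes}, (ii) \textit{decomposition theorems} and (iii) \textit{partitions into expanders}. In the first group, \citet{VS13} report speedups roughly proportional to the number of processors for a related scheme whose chains may cross between cells, and \citet{DTVW20} bound the variance of stratified MCMC with overlapping strata. The second group, for example \citet{MR02}, bounds the spectral gap of a chain using the gaps of given pieces. We need to go in the opposite direction. The third group does so: \citet{OGT14} split any weighted graph into fewer than $k$ cells of conductance at least a constant times $\lambda_k/k^2$, where $\lambda_k$ is the $k$th normalized Laplacian eigenvalue, and \citet{SZZ26} give fast algorithms for decompositions of this type. These results do not force the cells to have small probability, and converting conductance into a spectral gap squares the bound. They therefore do not guarantee a reduction in variance. We know of no earlier result that determines the reduction that can be guaranteed.

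\subsection{Contributions}

We answer the question for finite reversible chains on any fixed infinite connected graph of bounded degree. We use the setting of Section 2 of \citet{BPS16}: one chain per cell, equal run lengths, known weights, and asymptotic variance for the worst test function. Theorem~\ref{ThmMain} shows that there are exactly three possibilities. For nearest-neighbour Metropolis chains they are as follows.

\begin{center}
\begin{tabular}{c|c|c}
\hline
lattice & guaranteed speedup of the best partition & naive speedup\\
\hline
$\Z$ & between $cn^3$ and $n^3$ & $n$\\
$\Z^2$ & between $cn$ and $n$ & $n$\\
$\Z^d$, $d\ge3$ & exactly $1$ & $n$\\
\hline
\end{tabular}
\end{center}

Thus the cubic gain seen on the cycle is available for every target on $\Z$, however rough. In three dimensions, no improvement of the clustering step can guarantee any gain, even over a single core. This remains true when the function to be integrated is bounded and is revealed before the partition is chosen (Theorem~\ref{ThmNoGain}).

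The hardest part is the linear guarantee, which we prove for all graphs of bounded degree that exclude a minor (Theorem~\ref{ThmProfile}). It has no logarithmic loss, and its constant does not depend on the target or on the number of states. It is an existence result: we do not claim that the partition can be found efficiently.

\section{Intuition Behind the Speedup}\label{SecIntuition}

Throughout, a \emph{chain} is an irreducible kernel $K$ on a finite set $\Omega$ with $|\Omega|\ge2$, reversible with respect to $\pi$, with $K(x,x)\ge\frac12$ for all $x$. Its \emph{graph} $G$ has an edge $e=\{x,y\}$ whenever $x\ne y$ and $c(e)\equiv\pi(x)K(x,y)>0$. We call $c(e)$ the conductance of $e$. For $W\subset\Omega$, let $f_W$ be the $\pi$-average of $f$ on $W$, and put
\[
\cE_W(f)=\sum_{e=\{x,y\}\subset W}c(e)(f(x)-f(y))^2 .
\]
The chain restricted to $W$ rejects all moves that leave $W$. If $K$ is a Metropolis-Hastings kernel, this is the Metropolis-Hastings kernel for $\pi(\cdot\mid W)$ with the same proposal. Its relaxation time $\tau(W)$, the inverse of its spectral gap, is the smallest constant with
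\[
\sum_{x\in W}\pi(x)(f(x)-f_W)^2\le\tau(W)\,\cE_W(f)\qquad\text{for all }f.
\]
It is $0$ for a single state and $\infty$ for a disconnected set. We write $\cE=\cE_\Omega$, $\tau=\tau(\Omega)$ and $\|h\|^2=\pi(h^2)$.

Given a partition $\cP$, run independent stationary restricted chains $\{X_t^W\}$ and estimate $\pi(h)$ by
\[
\hat\mu_{\mathrm{par}}=\sum_{W\in\cP}\frac{\pi(W)}{T}\sum_{t=1}^T h(X_t^W).
\]
Let $\sigma^2(\cP,h)=\lim_{T\to\infty}T\,\mathrm{Var}[\hat\mu_{\mathrm{par}}]$. Expanding $h$ in the eigenfunctions of each restricted chain gives the standard formula
\begin{equation}\label{EqVar}
\sigma^2(\cP,h)=\sum_{W\in\cP}\Big(2D(W,h)-\pi(W)\sum_{x\in W}\pi(x)(h(x)-h_W)^2\Big),
\end{equation}
where, with $0/0=0$,
\begin{equation}\label{EqD}
D(W,h)=\pi(W)\sup_f\frac{\big(\sum_{x\in W}\pi(x)(h(x)-h_W)f(x)\big)^2}{\cE_W(f)} .
\end{equation}
Set $v(\cP)=\max_{W\in\cP}\pi(W)\tau(W)$. Then
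\begin{equation}\label{EqWorst}
v(\cP)\le\sup_{\|h\|=1}\sigma^2(\cP,h)\le2v(\cP).
\end{equation}
The upper bound follows from Cauchy-Schwarz in \eqref{EqD}. For the lower bound, the slowest eigenfunction of a cell with at least two states gives $\pi(W)(2\tau(W)-1)$, and $\tau(W)\ge1$ by laziness. The quantity $2v(\cP)$ is the largest value over $\|h\|=1$ of the variance bound $\nu_{\mathrm{par}}$ of \citet{BPS16}. The corresponding quantity for $n$ independent chains is $2\tau/n$.

Let $v_n$ be the minimum of $v(\cP)$ over partitions into at most $n$ cells, and define the \emph{speedup}
\[
\Sp_n(K)=\tau/v_n\in[1,\infty].
\]
On this scale a single chain scores $1$ and the naive scheme scores $n$.

\begin{example}[Flat Target on a Path]\label{ExPath}
Let $K$ cross each edge of a path of $N$ states with a fixed probability $q\le\frac14$. An interval of $j$ states has relaxation time asymptotic to a constant times $j^2$. If $v(\cP)<\infty$, then all cells are intervals, and one of them has at least $N/n$ states. Nearly equal intervals attain the resulting bound, so $\Sp_n(K)\to n^3$ as $N\to\infty$. One factor of $n$ comes from the weights and two come from faster mixing.
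\end{example}

\begin{example}[Traps]
Here is the obstruction to such gains, described informally. Suppose that a fast chain carries many rare traps, each of which takes time $\tau$ to leave. If each trap has one exit, then a cell of weight $1/n$ inherits some traps and still has relaxation time $\tau$. The speedup is only $n$.

Now suppose that each trap has many exits, spread evenly over the state space. A cell of weight $w$ keeps a fraction $w$ of the exits, so the escape time grows to $\tau/w$. The product of weight and relaxation time is then $\tau$, and nothing is gained. Building many such traps requires their exit routes to cross, which is what an excluded minor prevents.
\end{example}

\section{Methods}\label{SecMethods}

This section constructs a partition with linear speedup. The lemmas are proved in the Supplementary Material.

\begin{assumptions}\label{Ass}
The graph $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and does not contain the complete graph $\mathsf K_p$ as a minor.
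\end{assumptions}

Planar graphs satisfy the second condition with $p=5$. Constants with subscript $p$ are positive and depend only on $p$. For $0<s<1$, we use a version of the spectral profile of \citet{GMT06}:
\[
\Lambda(s)=\inf\big\{\cE(f)/\|f\|^2 : f\ne0,\ \pi(\{f\ne0\})\le s\big\}.
\]
Cauchy-Schwarz gives $\Lambda(s)\ge(1-s)/\tau$. In this section we fix $s$ and suppose that $\Lambda=\Lambda(s)$ is finite.

For $S\subset W$, let $\partial_WS$ be the set of edges between $S$ and $W\setminus S$. Given capacities $\theta$ on edges and masses $m$ on states, both extended to sets by summation, call $W$ a \emph{$\phi$-expander for $(\theta,m)$} if
\[
\theta(\partial_WS)\ge\phi\min\{m(S),m(W\setminus S)\}\qquad\text{for all }S\subset W.
\]
We write $\theta(S,S')$ for the total capacity between disjoint sets. Algorithm~\ref{Alg} lists the four steps of the construction.

\begin{algorithm}[h]
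\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$K$, $\pi$, $s$}
\Output{a partition into at most $52/s$ cells}
Choose capacities and masses as in Lemma~\ref{LemCap}\;
Make each heavy state a cell of its own\;
Lower the capacities as far as \eqref{EqDemand} allows\;
Partition the remaining states by minimizing \eqref{EqPotential}\;
\caption{Construction of the Partition}\label{Alg}
\end{algorithm}

\subsection{Choose Capacities}

Applying Cheeger's inequality directly to $(c,\pi)$ can lose a square. We first replace $(c,\pi)$ by a pair for which it loses only a constant.

\begin{lemma}\label{LemCap}
Under Assumptions~\ref{Ass}, there are a constant $a_p$ and capacities $\theta\ge0$ such that the masses
\begin{equation}\label{EqMass}
m(x)=\pi(x)+a_p\Lambda\sum_{e\ni x}\frac{\theta(e)^2}{c(e)}
\end{equation}
satisfy the following.
\begin{enumerate}
\item[(i)] $m(\Omega)\le2$, and $\theta(\partial_\Omega S)\ge m(S)$ whenever $\pi(S)\le s/2$.
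\item[(ii)] If $W$ is a $\phi$-expander for $(\theta,m)$, then $\tau(W)\le 2/(a_p\Lambda\phi^2)$.
\end{enumerate}
\end{lemma}

\subsection{Remove Heavy States}

Rescale to $\bar\theta=4\theta/s$ and $\bar m=4m/s$, so that $\bar m(\Omega)\le8/s$. Call $x$ \emph{heavy} if $\bar m(x)>\Delta$. There are at most $8/(s\Delta)\le4/s$ heavy states, and each becomes a cell. Let $\Omega'$ be the set of remaining states, and abbreviate $\partial=\partial_{\Omega'}$. For $x\in\Omega'$, put $m'(x)=\max\{\bar m(x),2\}$ if $x$ has a heavy neighbour, and $m'(x)=\bar m(x)$ otherwise. Then
\begin{equation}\label{EqTotal}
m'(x)\le\Delta,\qquad m'(\Omega')\le24/s.
\end{equation}

\subsection{Thin the Capacities}

Consider capacities $0\le\kappa\le\bar\theta$ on the edges inside $\Omega'$ that satisfy
\begin{equation}\label{EqDemand}
\kappa(\partial S)\ge\psi(S)\equiv\min\{m'(S),\,2-m'(S)\}\qquad\text{for all }S\subset\Omega'.
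\end{equation}
The choice $\kappa=\bar\theta$ is feasible. Indeed, if $\psi(S)>0$ then $m'(S)<2$. So $S$ has no heavy neighbour and $\pi(S)\le s/2$, and Lemma~\ref{LemCap}(i) applies.

Fix a feasible $\kappa$ that minimizes $\sum_e\kappa(e)$. For $x\in W\subset\Omega'$, define
\[
\nu_W(x)=m'(x)+\kappa(\{x\},\Omega'\setminus W),\qquad \size(W)=\nu_W(W)=m'(W)+\kappa(\partial W).
\]
Counting the boundary as part of the mass follows the boundary-linked decompositions of \citet{GRST21}. Thinning keeps small sets well connected to their complements, and the next lemma shows that it leaves a sparse cut in every large set.

\begin{lemma}\label{LemSep}
Under Assumptions~\ref{Ass}, if $0<\gamma\le1$ and $W\subset\Omega'$ is a $\gamma$-expander for $(\kappa,\nu_W)$, then $\size(W)<68p^5\Delta/\gamma^2$.
\end{lemma}

\subsection{Partition the Remaining States}

Let $\cP'$ minimize
\begin{equation}\label{EqPotential}
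\sum_{W\in\cP'}\Phi(\size(W)),\qquad\text{where }\Phi(X)=X+\delta X^{3/2},
\end{equation}
over all partitions of $\Omega'$, with no constraint on the number of cells.

\begin{lemma}\label{LemPart}
Under Assumptions~\ref{Ass}, there is a constant $b_p$ such that the following holds with $\delta=b_p/\sqrt\Delta$. The partition $\cP'$ has at most $2m'(\Omega')$ cells, and each cell $W$ is a $\frac{\delta}{20}\sqrt{\size(W)}$-expander for $(\kappa,\nu_W)$.
\end{lemma}

The exponent $\frac32$ is chosen to suit the objective $v(\cP)$. By Lemma~\ref{LemCap}(ii), expansion of order $\sqrt{\pi(W)}$ is exactly what is needed to bound $\pi(W)\tau(W)$.

\section{Examples Limiting the Speedup}\label{SecExamples}

Let $\Gamma$ be an infinite connected graph of maximum degree $\Delta<\infty$, and put $q=1/(2\Delta)$. A \emph{chain on $\Gamma$} is a chain whose graph is a subgraph of $\Gamma$. A \emph{lattice Metropolis chain} is the Metropolis chain on $\Z^d$ that proposes each neighbour with probability $q=1/(4d)$, for a target with finite connected support.

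Both examples below are \emph{trap chains}, defined as follows. The graph $G$ consists of a tree $B$, called the backbone, and disjoint connected sets called traps. No edge joins two different traps. A \emph{gate} is a state of a trap with exactly two neighbours: one in $B$, and one in the same trap that is not a gate. Traps meet $B$ only through gates, and a gate together with its two edges is a \emph{link}. Trap $a$ has $M\alpha_a$ links, for parameters $M,\alpha_a>0$, and a root $r_a$ that is not a gate.

Fix a positive probability vector $u$ on $B$. For small $\eta>0$, extend it by
\[
u(r_a)=\alpha_a\eta,\qquad u=\eta^3\text{ on gates},\qquad u=\eta^2\text{ on all other trap states}.
\]
Let $\pi=u/Z$, where $Z=1+O(\eta)$, and use the Metropolis conductances $c(\{x,y\})=q\min\{\pi(x),\pi(y)\}$ on the edges of $G$. A link then has effective conductance $q\eta^3/(2Z)$. We also allow a link to be a single edge of this conductance, with no gate. All asymptotics for trap chains are as $\eta\to0$ with everything else fixed.

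\begin{lemma}\label{LemTrap}
A trap chain has $\tau\le(1+o(1))\tau_*$, where $\tau_*=2/(qM\eta^2)$.
\end{lemma}

\subsection{Example 1: A Comb}\label{SecComb}

Take $N=2n^2+1$ traps, each consisting of a root and one link, so that $M=\alpha_a=1$. Attach them to distinct states of $B$, called anchors. Let $u$ give at most $1/N$ to each anchor, and at most $1/(4n)$ in total to the rest of $B$.

In $\Z^2$, take $B=\{1,\dots,2N\}\times\{0\}$, with gates $(2i,1)$ and roots $(2i,2)$ for $1\le i\le N$. This gives a lattice Metropolis chain.

The comb exists on any $\Gamma$ with infinitely many vertices of degree at least $3$. Choose $N\Delta$ such vertices with disjoint closed neighbourhoods, and extend their stars to a finite subtree of $\Gamma$. This tree has at least $N\Delta$ leaves, so it has $N$ leaves with distinct neighbours. Use these leaves as roots, with single-edge links, and let $B$ be the rest of the tree.

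\begin{lemma}\label{LemComb}
The comb has $\Sp_n(K)\le(1+o(1))n$.
\end{lemma}

\subsection{Example 2: Traps at Many Scales}\label{SecScales}

A set attached equally to many clusters appears in Example 1.10 of \citet{OGT14}. We use many such sets, at many scales, so that a few light cells cannot collect most of them.

Fix an integer $k\ge3$ and put
\[
L=kn,\qquad R=k^2n,\qquad M=R^L.
\]
The backbone consists of trees $B_1,\dots,B_M$, called blocks, with one edge between consecutive blocks and with $u(B_i)=1/M$. For each \emph{level} $1\le j\le L$ and each residue $\rho$ modulo $R^j$, there is a trap $a$ with $\alpha_a=R^{-j}$. It has one link to each block $B_i$ with $i\equiv\rho\pmod{R^j}$.

In $\Z^3$, take $B=\{1,\dots,2LM\}\times\{0\}\times\{0\}$, cut into consecutive blocks of $2L$ states. Number the traps $a=1,2,\dots$, and give trap $a$ the bar $\{1,\dots,2LM\}\times\{2a\}\times\{2\}$, with its root anywhere on the bar. To link a trap $a$ of level $j$ to $B_i$, put $t=2L(i-1)+2j$ and add to the trap the states
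\[
(t,1,0),\ (t,2,0),\ \dots,\ (t,2a,0),\ (t,2a,1).
\]
The first of these is the gate. Each even $t$ is used once, so the subgraph of $\Z^3$ induced on these states has the required form. This gives a lattice Metropolis chain in every dimension $d\ge3$.

The example also exists on any $\Gamma$ that has every finite graph as a minor. Take a minor model of the graph whose vertices are the blocks and traps, with each link subdivided once. Keep a spanning tree of each branch set and one edge for each required adjacency. Reduce the branch set of each subdividing vertex to a path from the block to the trap. Its first state is the gate, and its other states join the trap.

\section{Speedup and Optimality}\label{SecTheory}

Proofs are deferred to the Supplementary Material.

\subsection{Guarantees and Their Limits}

The construction of Section~\ref{SecMethods} gives the following bound.

\begin{theorem}[Linear Speedup]\label{ThmProfile}
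There are constants $C_p,c_p$ such that every chain satisfying Assumptions~\ref{Ass} has
\[
v_n\le\frac{C_p\,\Delta}{n\,\Lambda(52/n)}\quad\text{for }n>52,
\qquad\text{and}\qquad
\Sp_n(K)\ge\frac{c_p\,n}{\Delta}\quad\text{for }n\ge1 .
\]
\end{theorem}

The first bound captures both sources of gain identified by \citet{BPS16}. For the flat cycle of length $N$, $\Lambda(s)$ is at least of order $(sN)^{-2}$, and we recover $v_n=O(N^2/n^3)$. For a multimodal target, suppose that $\Omega$ splits into modes of weight at least $2s$ and relaxation time at most $\tau_0$. Applying the Poincar\'e inequality in each mode gives $\Lambda(s)\ge1/(2\tau_0)$, whatever the barriers between the modes.

The example of Section~\ref{SecScales} shows that no guarantee survives without an excluded minor.

\begin{theorem}[No Speedup]\label{ThmNoGain}
Let $\Gamma$ have bounded degree and contain every finite graph as a minor. For every $n\ge1$ and $0<\epsilon<1$, there are a chain on $\Gamma$ and a nonconstant function $h:\Omega\to[0,1]$ such that every partition $\cP$ into at most $n$ cells satisfies
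\[
\sigma^2(\cP,h)\ \ge\ (1-\epsilon)\,2\tau\|h\|^2\ \ge\ (1-\epsilon)\,\sigma^2(\{\Omega\},h).
\]
If $\Gamma=\Z^d$ with $d\ge3$, the chain can be taken to be a lattice Metropolis chain.
\end{theorem}

The naive estimator of the same mean has asymptotic variance $\sigma^2(\{\Omega\},h)/n$. It therefore beats every partition by a factor of at least $(1-\epsilon)n$.

\subsection{The Three Regimes}

Let $\Sp_n(\Gamma)$ be the infimum of $\Sp_n(K)$ over all chains $K$ on $\Gamma$.

\begin{theorem}[Trichotomy]\label{ThmMain}
Let $\Gamma$ be an infinite connected graph of bounded degree. There is a constant $c_\Gamma>0$ such that the following hold for all $n\ge1$.
\begin{enumerate}
\item[(a)] If $\Gamma$ has finitely many vertices of degree at least $3$, then $c_\Gamma n^3\le\Sp_n(\Gamma)\le n^3$.
\item[(b)] If $\Gamma$ has infinitely many such vertices and excludes some finite graph as a minor, then $c_\Gamma n\le\Sp_n(\Gamma)\le n$.
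\item[(c)] If $\Gamma$ contains every finite graph as a minor, then $\Sp_n(\Gamma)=1$.
\end{enumerate}
For $\Gamma=\Z^d$, these are the cases $d=1$, $d=2$ and $d\ge3$, and the same bounds hold when the infimum is restricted to lattice Metropolis chains.
\end{theorem}

These are worst-case statements. The unfavourable targets depend on $n$, and that of Section~\ref{SecScales} has a very large state space. Our results do not address the cost of estimating the weights, or schemes with overlapping cells or several cores per cell.

\appendix
\section*{Supplementary Material}
\addcontentsline{toc}{section}{Supplementary Material}

\section{Proof of Theorem~\ref{ThmProfile}}

We use two published results about finite graphs with no $\mathsf K_p$ minor.

\begin{itemize}
\item \emph{Sparsity} \citep{Mader67}. There is $\bar d=\bar d_p\ge1$ such that every such simple graph has average degree at most $\bar d$.
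\item \emph{Padded partitions} (\citealp{KPR93,FT03}; see Theorem 2.5 in the arXiv version of \citealp{LOT14}). There is $r=r_p\in(0,1]$ with the following property. For every shortest-path metric on such a graph, there is a random partition into sets of diameter at most $\frac13$ such that, for each vertex $x$, the closed ball of radius $r$ about $x$ lies in a single part with probability at least $\frac12$. Edges of length zero are allowed, since they can be contracted.
\end{itemize}

\subsection{Proof of Lemma~\ref{LemCap}}

Convex duality between flows and metrics was used to bound eigenvalues of minor-free graphs by \citet{BLR10}. The cutoff functions below follow the localization method of \citet{LOT14}.

\medskip\noindent\emph{Part (i).} Set $a_p=r^2/2560$. Call $S$ small if $\pi(S)\le s/2$. With $m$ defined by \eqref{EqMass}, the functions
\[
F_S(\theta)=\theta(\partial_\Omega S)-m(S)\quad(S\text{ small}),\qquad F_*(\theta)=2-m(\Omega)
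\]
are concave in $\theta$. The set of vectors lying coordinatewise below $F(\theta)$ for some $\theta\ge0$ is therefore convex. It is closed, because a lower bound on $F_*$ bounds $\theta$. We must show that it contains $0$. By the separating hyperplane theorem, it suffices to show that for all $\lambda_S\ge0$ and $t\ge0$,
\begin{equation}\label{EqDual}
\sup_{\theta\ge0}\Big(\sum_S\lambda_SF_S(\theta)+tF_*(\theta)\Big)\ge0 .
\end{equation}

Put $g=\sum_S\lambda_S\mathbf 1_S$ and $d(x,y)=\sum_S\lambda_S|\mathbf 1_S(x)-\mathbf 1_S(y)|$. Then $d$ is a pseudometric and $|g(x)-g(y)|\le d(x,y)$. For an edge $e=\{x,y\}$, write $d_e=d(x,y)$ and $g_e=\max\{g(x),g(y)\}$. The expression in \eqref{EqDual} equals
\[
\sum_{e=\{x,y\}}\Big(\theta(e)d_e-a_p\Lambda\frac{\theta(e)^2}{c(e)}\big(g(x)+g(y)+2t\big)\Big)-\pi(g)+t .
\]
Maximizing edge by edge, its supremum is
\begin{equation}\label{EqSigma}
\frac{\Sigma}{4a_p\Lambda}-\pi(g)+t,\qquad\text{where}\quad\Sigma=\sum_{e=\{x,y\}:\,d_e>0}\frac{c(e)\,d_e^2}{g(x)+g(y)+2t}.
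\end{equation}

Give $e$ the length $\ell_e=d_e/g_e$, with $\ell_e=0$ if $g_e=0$, and let $\rho$ be the shortest-path distance. We claim that
\begin{equation}\label{EqBall}
\pi(\{y:\rho(x,y)\le\tfrac13\})\le s\qquad\text{whenever }g(x)>0.
\end{equation}
Follow a path of length at most $\frac13$ from $x$ to $y$. If its edge $e$ starts at $z$, then $g_e\le g(z)+\ell_eg_e$, so $g_e\le g(z)/(1-\ell_e)$. Since $\prod(1-\ell_e)\ge\frac23$, all edges of the path have $g_e\le\frac32g(x)$. Hence $d(x,y)\le\sum\ell_eg_e\le g(x)/2$, and so
\[
\sum_{S\ni x,y}\lambda_S\ge g(x)-d(x,y)\ge g(x)/2 .
\]
The $\pi$-average of the left side over all $y\in\Omega$ is $\sum_{S\ni x}\lambda_S\pi(S)\le g(x)s/2$. Markov's inequality now gives \eqref{EqBall}.

Take a padded partition for $\rho$. Let $H=(\sqrt g-\sqrt t/2)_+$, and for each part $P$ define
\[
f_P(x)=H(x)\min\{1,\rho(x,\Omega\setminus P)/r\}.
\]
This function vanishes outside $P$. If $f_P\ne0$, then $\pi(P)\le s$ by \eqref{EqBall}. Thus $\cE(f_P)\ge\Lambda\|f_P\|^2$ for every $P$. Padding and the pointwise bound $H^2\ge(g-t)/4$ give
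\[
\mathbb E\sum_P\|f_P\|^2\ge\tfrac12\|H\|^2\ge\tfrac18(\pi(g)-t).
\]
An edge $e=\{x,y\}$ contributes to $\cE(f_P)$ for at most two parts $P$, and for none unless $g_e>t/4$. In that case $g(x)+g(y)+2t\le10g_e$, and
\[
|f_P(x)-f_P(y)|\le|H(x)-H(y)|+\sqrt{g_e}\,\frac{\ell_e}{r}\le\frac{2d_e}{r\sqrt{g_e}} .
\]
Hence $\sum_P\cE(f_P)\le80\Sigma/r^2$ for every realization of the partition. Combining these bounds,
\[
\Sigma\ge\frac{r^2\Lambda}{640}(\pi(g)-t)=4a_p\Lambda(\pi(g)-t).
\]
So \eqref{EqSigma} is nonnegative, which proves \eqref{EqDual}.

\medskip\noindent\emph{Part (ii).} This is the usual proof of Cheeger's inequality. Let $f\ge0$ be a function on $W$ whose support has $m$-mass at most $m(W)/2$. Integrate the expansion inequality over the level sets of $f^2$, then apply Cauchy-Schwarz and \eqref{EqMass}:
\[
\phi\sum_{W}mf^2\le\sum_{e=\{x,y\}\subset W}\theta(e)|f(x)^2-f(y)^2|\le\cE_W(f)^{1/2}\Big(\frac{2}{a_p\Lambda}\sum_Wmf^2\Big)^{1/2}.
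\]
Thus $\sum_Wmf^2\le2\cE_W(f)/(a_p\Lambda\phi^2)$. For general $f$, subtract an $m$-median and apply this to the positive and negative parts, whose energies sum to at most $\cE_W(f)$. The claim follows because $\pi\le m$ and $f_W$ minimizes $b\mapsto\sum_W\pi(f-b)^2$. \qed

\subsection{Proof of Lemma~\ref{LemSep}}

In this proof and the next, adjacency and connectivity refer to the graph on $\Omega'$ formed by the edges with $\kappa(e)>0$. It still satisfies Assumptions~\ref{Ass}.

By minimality of $\kappa$, each edge $e$ lies in $\partial J_e$ for some set $J_e$ with $\kappa(\partial J_e)=\psi(J_e)$. We have $\psi\le1$ and $|\psi(S)-\psi(S')|\le m'(S\triangle S')$. Together with \eqref{EqDemand}, this gives
\begin{equation}\label{EqTight}
\kappa(\partial J_e)\le1,\qquad\kappa(\partial J_e)\le\kappa(\partial(J_e\triangle A))+m'(A)\quad\text{for all }A\subset\Omega'.
\end{equation}
In particular $\kappa(e)\le1$.

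Write $\nu=\nu_W$ and $X=\size(W)$. Then $0<\nu(x)\le2\Delta$ for $x\in W$, and expansion implies that $W$ is connected. Property \eqref{EqTight} is unchanged when $J_e$ is replaced by its complement in $\Omega'$. We may therefore assume $\nu(J_e\cap W)\le X/2$, and expansion then gives $\nu(J_e\cap W)\le1/\gamma$.

\medskip\noindent\emph{Step 1: neighbourhoods whose unions have small boundary.} Fix $V\subset W$. An edge $e$ inside $V$ has exactly one endpoint in $J_e$. Let $A_e$ be the component of $J_e\cap V$ containing that endpoint. For $x\in V$ and $U\subset V$, put
\[
Q_x=\{x\}\cup\bigcup_{e\ni x,\ e\subset V}A_e,\qquad Q(U)=\bigcup_{x\in U}Q_x .
\]
Each $Q_x$ is connected. We claim that
\begin{equation}\label{EqQ}
\nu(Q_x)\le3\Delta/\gamma,\qquad\kappa(\partial_VQ_x)\le\Delta,\qquad\kappa(\partial_VQ(U))\le\nu_V(Q(U)).
\end{equation}
The first bound is immediate. If $x$ lies in none of the sets $A_e$ with $e\ni x$, then these sets contain all its neighbours in $V$. So adding $x$ to a union that contains these sets cannot increase the boundary in $V$. It therefore suffices to prove the other two bounds for the corresponding unions of sets $A_e$. The second then follows from $\partial_VA_e\subset\partial J_e$.

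For the third, let $Y\subset V$ and apply \eqref{EqTight} with $A=A_e\setminus Y$. Because $A_e$ is a component of $J_e\cap V$, removing $A$ from $J_e$ changes the capacity of the cut inside $V$ by $\kappa(\partial_V(A_e\cap Y))-\kappa(\partial_VA_e)$. It increases the rest of the cut by at most $\kappa(A,\Omega'\setminus V)$. Hence
\[
\kappa(\partial_VA_e)-\kappa(\partial_V(A_e\cap Y))\le\nu_V(A_e\setminus Y).
\]
By submodularity of cuts, $\kappa(\partial_V(Y\cup A_e))\le\kappa(\partial_VY)+\nu_V(A_e\setminus Y)$. Adding the sets $A_e$ one at a time proves \eqref{EqQ}.

\medskip\noindent\emph{Step 2: a minimal configuration.} The remainder adapts the proof of the separator theorem of \citet{AST90}, with the sets $Q_x$ in place of vertices. Suppose that $X\ge68p^5\Delta/\gamma^2$. Put $\beta=\gamma X/(4p^2)$ and $\ell=\lceil16p^2/\gamma\rceil\le17p^2/\gamma$. Then
\begin{equation}\label{EqBeta}
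4X/\ell\le\beta,\qquad p\ell\Delta\le\beta.
\end{equation}
A \emph{configuration} is a family of disjoint nonempty connected subsets $V,Y_1,\dots,Y_k$ of $W$, with $k\ge0$, such that:
\begin{itemize}
\item $\nu(V)>X/2$, and the sets $Y_i$ are pairwise adjacent;
\item every edge of $\partial_WV$ ends in some $Y_i$, and $\kappa(V,Y_i)\le\beta$ for each $i$.
\end{itemize}
One example is $V=W$ with $k=0$. Choose a configuration with $|V|$ minimal, and discard any $Y_i$ not adjacent to $V$. Since there is no $\mathsf K_p$ minor, $k+1<p$. In particular $\nu_V(V)\le X+p\beta\le2X$.

We will use the following observation twice.
\begin{quote}
$(*)$ If $S\subset V$ and $\kappa(\partial_VS)\le\beta$, then either $V\setminus S$ has a component of $\nu$-mass greater than $X/2$, or $\nu(V\setminus S)\le X/(4p)$.
\end{quote}
Indeed, the boundaries in $W$ of the components of $V\setminus S$ have total capacity at most $p\beta$. If each component has mass at most $X/2$, expansion bounds their total mass by $p\beta/\gamma=X/(4p)$.

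\medskip\noindent\emph{Step 3: most of $V$ is close to each $Y_i$.} Form the sets $Q_x$ for this $V$. Define an auxiliary graph on $V$ by joining $x$ and $y$ when $Q_x\cup Q_y$ is connected. Fix $i$. Let $U_0$ be the set of neighbours of $Y_i$ in $V$, and let $U_j$ be the set of states at auxiliary distance $j$ from $U_0$. Put $S_j=Q(U_0\cup\dots\cup U_j)$.

Consider an edge from $x\in S_j$ to $y\in V\setminus S_j$, with $x\in Q_z$ and $z\in U_0\cup\dots\cup U_j$. Then $z$ and $y$ are joined in the auxiliary graph, while $y$ is at distance greater than $j$ from $U_0$. So $z\in U_j$, and this shows that $\partial_VS_j\subset\partial_VQ(U_j)$. The sets $Q(U_j)$ with $j$ of a given parity are disjoint. By \eqref{EqQ},
\[
\sum_{j=0}^{\ell-1}\kappa(\partial_VS_j)\le2\nu_V(V)\le4X .
\]
By \eqref{EqBeta}, one of $S_0,\dots,S_{\ell-1}$, which we call $S^{(i)}$, has $\kappa(\partial_VS^{(i)})\le\beta$.

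The set $Y_i\cup S^{(i)}$ is connected, and $Y_i$ has no neighbour in $V\setminus S^{(i)}$. If $V\setminus S^{(i)}$ had a component of mass greater than $X/2$, we could replace $V$ by this component and $Y_i$ by $Y_i\cup S^{(i)}$. This would be a configuration with smaller $|V|$. Hence $(*)$ gives $\nu(V\setminus S^{(i)})\le X/(4p)$.

\medskip\noindent\emph{Step 4: a contradiction.} Since $\nu(V)>X/2$ and $k<p$, some $z\in V$ lies in every $S^{(i)}$. For each $i$, choose an auxiliary path of at most $\ell$ vertices from a neighbour of $Y_i$ to a state $x$ with $z\in Q_x$. Let $U$ consist of $z$ and these paths, so that $|U|\le p\ell$. The set $Y=Q(U)$ is connected and adjacent to every $Y_i$. By \eqref{EqQ} and \eqref{EqBeta},
\[
\kappa(\partial_VY)\le p\ell\Delta\le\beta,\qquad\nu(Y)\le3\beta/\gamma\le X/4 .
\]
Thus $\nu(V\setminus Y)>X/4$, and $(*)$ provides a component $V'$ of $V\setminus Y$ with mass greater than $X/2$. Then $V',Y_1,\dots,Y_k,Y$ is a configuration with $|V'|<|V|$, a contradiction. \qed

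\subsection{Proof of Lemma~\ref{LemPart}}

Put $\zeta=1/(5\bar d)$, $\gamma=\zeta/20$, $X_0=68p^5\Delta/\gamma^2$ and $\delta=\zeta/\sqrt{X_0}$. Then $\delta$ has the form $b_p/\sqrt\Delta$.

\medskip\noindent\emph{Splitting a cell.} Let $W\in\cP'$ have size $X$. Split it into two nonempty sets with $\nu_W$-masses $X_1\le X_2$ and with capacity $b$ between them. Their sizes are $X_1+b$ and $X_2+b$. If $b\le X_1$, both sizes are at most $X$, so optimality of $\cP'$ and convexity give
\[
\Phi(X)\le\Phi(X_1+b)+\Phi(X_2+b)\le\Phi(X_1)+\Phi(X_2)+2b\,\Phi'(X).
\]
On the other hand, $X=X_1+X_2$ gives
\[
\Phi(X)-\Phi(X_1)-\Phi(X_2)\ge\delta X_1(\sqrt X-\sqrt{X_1})\ge\delta X_1\sqrt X/4 .
\]
Therefore
\[
b\ge\frac{\delta\sqrt X}{8+12\delta\sqrt X}\,X_1\ge\frac{\min\{1,\delta\sqrt X\}}{20}\,X_1 .
\]
This bound holds trivially when $b>X_1$. If $X\ge X_0$, it makes $W$ a $\gamma$-expander, contradicting Lemma~\ref{LemSep}. So every cell has size $X<X_0$ and is a $\delta\sqrt X/20$-expander. In particular, every cell is connected.

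\medskip\noindent\emph{Merging two cells.} Call a cell $W$ light if $m'(W)\le1$. For a light cell of size $X$, \eqref{EqDemand} gives $\kappa(\partial W)\ge m'(W)$, and so $\kappa(\partial W)\ge X/2>0$. Suppose that $W$ is adjacent to at most $2\bar d$ other cells. Then one of them, say $W'$ of size $X'$, has $\kappa(W,W')\ge X/(4\bar d)$. Hence
\[
\size(W\cup W')=X+X'-2\kappa(W,W')\le X'+\Big(1-\frac1{2\bar d}\Big)X .
\]
On $[0,2X_0]$ we have $\Phi'\le1+\frac32\sqrt2\,\zeta\le1+1/(2\bar d)$. It follows that
\[
\Phi(\size(W\cup W'))<\Phi(X')+X\le\Phi(X')+\Phi(X),
\]
which contradicts the optimality of $\cP'$.

So each light cell is adjacent to more than $2\bar d$ others. Contracting the cells gives a simple graph with no $\mathsf K_p$ minor, whose average degree is at most $\bar d$. At most half of the cells are therefore light. The number of other cells is at most $m'(\Omega')$. \qed

\subsection{Completion of the Proof}

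Let $n>52$ and $s=52/n$. If $\Lambda(s)=\infty$, every state has probability greater than $s$. Then $|\Omega|\le n$ and $v_n=0$.

Otherwise apply Algorithm~\ref{Alg}. By \eqref{EqTotal} and Lemma~\ref{LemPart}, it returns at most $4/s+48/s=n$ cells. Cells with one state contribute $0$ to $v(\cP)$. Let $W\in\cP'$. Since $\bar\theta\ge\kappa$ and $\bar m\le\nu_W$, Lemma~\ref{LemPart} shows that $W$ is a $\phi$-expander for $(\bar\theta,\bar m)$, and hence for $(\theta,m)$, with
\[
\phi^2=\frac{\delta^2\size(W)}{400}\ge\frac{\delta^2\pi(W)}{100s}.
\]
Lemma~\ref{LemCap}(ii) now gives
\[
\pi(W)\tau(W)\le\frac{200\,s\,\Delta}{a_pb_p^2\,\Lambda(s)},
\]
which is the first bound. For $n\ge104$, the second follows from $\Lambda(s)\ge1/(2\tau)$. For smaller $n$ it follows from $\Sp_n(K)\ge1$. \qed

\section{Proofs for the Examples}

The state space of a trap chain does not depend on $\eta$. It has finitely many partitions, so all error terms below are uniform over partitions.

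\subsection{Proof of Lemma~\ref{LemTrap}}

Let $\cE(f)=1$, and subtract a constant so that $f$ vanishes at some state of $B$. Edges in $B$ have conductance of order $1$, so $f=O(1)$ on $B$. All edges have conductance at least of order $\eta^3$, so $f=O(\eta^{-3/2})$ everywhere. The states of trap $a$ other than its gates are connected by edges with conductance of order $\eta^2$, so $f=f(r_a)+O(\eta^{-1})$ on these states. Each link of trap $a$ therefore carries energy at least
\[
\frac{q\eta^3}{2Z}\big(f(r_a)+O(\eta^{-1})\big)^2=\frac{q\eta^3}{2}f(r_a)^2+o(1).
\]
Summing over links gives $\frac12qM\eta^3\sum_a\alpha_af(r_a)^2\le1+o(1)$. Hence, uniformly in $f$,
\[
\mathrm{Var}_\pi(f)\le\|f\|^2\le\eta\sum_a\alpha_af(r_a)^2+O(\eta^{-1})\le(1+o(1))\tau_* .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{LemComb}}

We may assume that all cells are connected, since otherwise $v(\cP)=\infty$. Some cell $W$ has $\pi(W)\ge1/n$. For small $\eta$, its anchors have total weight at least $1/(2n)$, so it contains at least $N/(2n)>n$ anchors. A trap attached to one of these anchors either lies in $W$ or contains a whole cell. Thus some trap lies in $W$ together with its anchor.

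Let $f$ equal $1$ at the root of this trap, $\frac12$ at its gate if it has one, and $0$ elsewhere. Then $\cE_W(f)=q\eta^3/(2Z)$ and $\sum_W\pi(f-f_W)^2=(1+o(1))\eta$. Hence $v(\cP)\ge(1-o(1))\tau_*/n$, and Lemma~\ref{LemTrap} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmNoGain}}

The second inequality follows from \eqref{EqWorst}. For the first, use the chain of Section~\ref{SecScales}.

Call a function \emph{generic} if its $\pi$-averages over any two disjoint nonempty subsets of its domain are different. This excludes finitely many hyperplanes. Fix a generic $g:B\to[0,1]$, noting that averages over subsets of $B$ do not depend on $\eta$. Extend $g$ by zero and put
\[
h=\mathbf 1_{\{\text{roots}\}}+\eta^{3/4}g .
\]
The numbers $\alpha_a$ sum to $1$ at each level, so $\|h\|^2=(1+o(1))L\eta$. A set $W$ that meets $B$ has $h_W=\eta^{3/4}g_{W\cap B}+O(\eta)$. We first show that every partition $\cP$ into at most $n$ \emph{connected} cells satisfies
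\begin{equation}\label{EqGoal}
\sum_{W\in\cP}D(W,h)\ge(1-o(1))\,\frac{k-1}{k+1}\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)\,\tau_*L\eta .
\end{equation}

\medskip\noindent\emph{Case 1: some $W\cap B$ is disconnected.} Let $S$ be one of its components, and take $f=\mathbf 1_S$ in \eqref{EqD}. Only edges to gates contribute to the energy, so $\cE_W(f)=O(\eta^3)$. Also
\[
\sum_{x\in S}\pi(x)(h(x)-h_W)=\pi(S)\big(\eta^{3/4}(g_S-g_{W\cap B})+O(\eta)\big),
\]
and $g_S\ne g_{W\cap B}$ because $g$ is generic. Thus $D(W,h)$ is at least of order $\eta^{-3/2}$. The right side of \eqref{EqGoal} is of order $\eta^{-1}$, so \eqref{EqGoal} holds.

\medskip\noindent\emph{Case 2: every nonempty $W\cap B$ is connected.} Since $B$ is a tree, fewer than $n$ of its edges join different cells. So fewer than $n$ blocks meet more than one cell. Each cell $W$ meets some number $b_W\ge0$ of consecutive blocks, and
\begin{equation}\label{EqWeight}
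\pi(W)\ge\frac{b_W-n}{MZ}.
\end{equation}

Call $W$ \emph{long} at level $j$ if $b_W\ge kR^j$, and \emph{short} if $b_W\le kR^{j-1}$. Each cell is neither long nor short for at most one $j$. So at least $L-n=(1-1/k)L$ levels are \emph{clean}, meaning that every cell is long or short there.

Fix a clean level $j$. Each block is linked to exactly one of the $R^j$ traps of this level. Hence at most $nkR^{j-1}=R^j/k$ of them are linked to a block that meets a short cell. At most $n\le R^j/k$ of them contain a whole cell. Call the other traps of level $j$ \emph{good}. The cell containing the root of a good trap is connected and leaves the trap, so it meets a block linked to that trap. It is therefore long at level $j$.

Let $\alpha(W)$ be the sum of $\alpha_a$ over the good traps, of all clean levels, whose roots lie in $W$. We have shown that
\begin{equation}\label{EqAlpha}
\sum_W\alpha(W)\ge\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)L .
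\end{equation}
Fix $W$ with $\alpha(W)>0$. Let $f=1$ on the traps counted by $\alpha(W)$, except that $f=\frac12$ at those of their gates that are adjacent to $W\cap B$. Let $f=0$ elsewhere. Only the edges at these gates contribute to $\cE_W(f)$, and each such gate contributes at most $q\eta^3/(2Z)$. A counted trap $a$ of level $j$ has at most
\[
b_WR^{-j}+1\le(1+1/k)\,b_W\alpha_a
\]
such gates, because $W$ is long at that level. Therefore
\[
\cE_W(f)\le\Big(1+\frac1k\Big)\frac{q\eta^3}{2Z}\,b_W\,\alpha(W),\qquad
\sum_{W}\pi\,(h-h_W)f=(1+o(1))\,\eta\,\alpha(W).
\]
Since $b_W\ge kR\ge kn$, inequality \eqref{EqWeight} gives $\pi(W)\ge(1-1/k)b_W/(MZ)$. The factors $b_W$ cancel in \eqref{EqD}, leaving
\[
D(W,h)\ge(1-o(1))\,\frac{k-1}{k+1}\,\tau_*\eta\,\alpha(W).
\]
Summing and using \eqref{EqAlpha} proves \eqref{EqGoal}.

\medskip
By \eqref{EqVar}, $\sigma^2(\cP,h)\ge2\sum_WD(W,h)-\|h\|^2$. Recall that $\tau_*\to\infty$. Choosing first $k$ large and then $\eta$ small, \eqref{EqGoal} and Lemma~\ref{LemTrap} give
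\[
\sigma^2(\cP,h)>(1-\epsilon)\,2\tau\|h\|^2
\]
for every partition into at most $n$ connected cells. For these partitions both sides are continuous in $h$. The inequality therefore persists when $h$ is replaced by a sufficiently close generic function from $\Omega$ to $[0,1]$. For such a function, every disconnected cell has $D(W,h)=\infty$, as we see by taking $f$ to be the indicator of a component. The inequality then holds for all partitions into at most $n$ cells. \qed

\section{Proof of Theorem~\ref{ThmMain}}

Part (c) follows from Theorem~\ref{ThmNoGain}, the upper bound in \eqref{EqWorst}, and $\Sp_n(K)\ge1$. Part (b) follows from Theorem~\ref{ThmProfile} and Lemma~\ref{LemComb}. Since $\Gamma$ contains arbitrarily long paths, Example~\ref{ExPath} gives the upper bound in (a). On $\Z^d$, each of the relevant examples is a lattice Metropolis chain. It remains to prove the lower bound in (a).

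\begin{lemma}\label{LemPath}
Let $I=\{1,\dots,N\}$ be an induced path in $G$ in which only the state $1$ may have neighbours outside $I$. For each integer $k\ge1$, $I$ can be split into at most $35k$ intervals $W$ with $\pi(W)\tau(W)\le\tau/k^3$.
\end{lemma}

\begin{proof}
Let $F(x)=\pi(\{x,\dots,N\})$ and $F^-(x)=1-F(x)+\pi(x)$. Let $R(x,y)=\sum_{x\le z<y}1/c(\{z,z+1\})$ be the resistance between $x$ and $y$. For $x<y$, consider the function equal to $R(x,\min\{z,y\})$ at states $z>x$ of $I$, and $0$ elsewhere. Its energy is $R(x,y)$ and its variance is at least $F^-(x)F(y)R(x,y)^2$. So
\begin{equation}\label{EqHardy}
F^-(x)F(y)R(x,y)\le\tau .
\end{equation}
This is the easy half of the discrete Hardy criterion (see \citealp{Miclo99}). An interval $W=\{x,\dots,y\}$ satisfies
\begin{equation}\label{EqInterval}
\tau(W)\le\tau,\qquad\tau(W)\le\pi(W)R(x,y)/4 .
\end{equation}
The first bound follows by extending a function on $W$ by constants on either side. The second holds because a variance is at most a quarter of the squared range, and the squared range of $f$ on $W$ is at most $R(x,y)\cE_W(f)$.

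The intervals $I^+=\{F\le\frac12\}$ and $I^-=\{F^-\le\frac12\}$ are disjoint. They omit at most one state, which we make a cell. We treat $I^+$; the argument for $I^-$ exchanges the roles of $F$ and $F^-$.

The tail $\{x\in I^+:F(x)\le k^{-3}\}$ is an acceptable cell by the first bound in \eqref{EqInterval}. Divide the rest of $I^+$ into the intervals $I_j$ on which $2^{-j-1}<F\le2^{-j}$, for $j\ge1$. If $I_j$ is nonempty, then $k_j\equiv k2^{-j/3}>1$. The weight of $I_j$ is at most $2^{-j}$. Since $F^-\ge\frac12$ on $I^+$, its resistance is at most $2^{j+2}\tau$ by \eqref{EqHardy}.

Cut $I_j$ greedily from left to right. Start each interval with one state, and extend it for as long as its weight is at most $2^{-j}/k_j$ and its resistance is at most $2^{j+2}\tau/k_j$. Every interval but the last violates one of these bounds when the next state is added. In these enlarged intervals, each state is used at most twice and each edge at most once. So there are at most $3k_j+1\le4k_j$ intervals. By \eqref{EqInterval}, each satisfies
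\[
\pi(W)\tau(W)\le2^{-j}\tau/k_j^3=\tau/k^3 .
\]
Since $\sum_{j\ge1}4k_j\le16k$, the total number of cells is at most $2(16k+1)+1\le35k$.
\end{proof}

Now let $\Gamma$ have finitely many vertices of degree at least $3$. Take a nonempty finite connected set containing them all, and add the finite components of its complement. Call the result the core, and let it have $b$ vertices. The rest of $\Gamma$ consists of at most $b\Delta$ rays, each attached to the core only at its first vertex. The graph of a chain on $\Gamma$ either is a path inside one ray, or meets each ray in an initial segment.

Make each state in the core a cell, and apply Lemma~\ref{LemPath} on each ray. This gives $v(\cP)\le\tau/k^3$ with at most $36b\Delta k$ cells. Hence
\[
\Sp_n(K)\ge\max\big\{1,\lfloor n/(36b\Delta)\rfloor^3\big\}\ge c_\Gamma n^3,
\]
which completes the proof. \qed

\end{document}
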